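# Learning Transducers without Their Domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical polynomial learning algorithms for partial transducers rely on a normal form for the target and on an automaton for its domain. We show that neither is needed if the hypothesis may be defined on more inputs than the target. Suppose that one can find in polynomial time an input on which two represented functions conflict. Then all targets whose domain is not too sparse can be learned from positive examples alone, with polynomial time and data. This applies to arbitrary functional string transducers and to top-down tree transducers with look-ahead. The learner consults a table of random bits, which is drawn once for all targets and can be computed under a standard hardness assumption. For string transducers with look-ahead, no table is needed.

## 1 Introduction

In Gold's model of learning from polynomial time and data [12,6], every target must have a small characteristic sample, and the learner must succeed in polynomial time on every sample that contains it. For transducers, such results have been obtained one class at a time, each from its own Myhill-Nerode theorem. The OSTIA algorithm learns total subsequential functions [19], and partial ones if an automaton for the domain is given [20]. With a given domain, one can also learn deterministic top-down tree transducers [17]. Boiret, Lemay and Niehren [4] proved the same for rational functions, represented by transducers with look-ahead in a particular normal form. They asked what happens for other representations, and whether top-down tree transducers with look-ahead can be learned.

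These results on partial functions share two requirements: someone must discover a normal form, and someone must supply the domain. The domain cannot be identified from input-output pairs [11]. For nondeterministic transducers, it cannot be identified from polynomial data even with negative examples [6]. However, a user of the transformation only needs correct outputs on legal inputs. We therefore ask for a hypothesis that *extends* the target, as Blum and Blum did for partial recursive functions [3]. Learning from restricted sources of inputs is also studied in [21], with bounds that must not depend on the source. Here the domain contributes to the size of the target.

We show that both requirements can be replaced by a decision procedure. A *conflict test* finds in polynomial time an input on which two given functions are defined and differ, if there is one. Our main result (Theorem 3) turns any conflict test into a learner from positive examples with polynomial time and data. It has three consequences.

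- Rational functions are learnable without their domain, with data polynomial in the size of a smallest functional transducer.
- The same holds for functional tree transducers, including partial top-down tree transducers with look-ahead.
- When the domain is fixed, any polynomial-time equivalence test with counterexamples yields exact identification of a smallest representation.

Two provisos apply. First, the domain must not be too sparse; for string transducers this excludes exactly the domains of polynomial growth. Second, the learner reads a fixed table of bits. A random table works with probability as close to 1 as desired, for all targets at once, and a standard derandomization assumption makes a table computable in polynomial time. For the transducers of [4] we also give a deterministic learner that needs no table (Theorem 4).

The learner reads candidate transducers off the inputs of the sample. Encoding a target in examples is a known form of collusion [22]. It does not suffice here, since the added examples may encode any number of wrong candidates; the superset condition was designed for this purpose [13]. The problem is to defeat exponentially many possible candidates with one small sample. We use the halving method [1], with a sampled majority as in the algorithm of Bshouty et al. [5], and show that the sample can replace their NP oracle in a way that added examples cannot disturb. A second argument removes candidates that agree with the sample but conflict with the target elsewhere in its unknown domain. Our characteristic samples are artificial, and the result concerns what the model permits rather than typical data.

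*Outline.* Section 2 fixes the learning problem, and Section 3 gives a conflict test for transducers. Section 4 builds a predictor from a sample. Section 5 presents the learning algorithm, and Section 6 constructs its characteristic samples. Section 7 examines the assumptions.

## 2 Representations of Partial Functions

Inputs and outputs are coded by binary strings, ordered by length and then lexicographically. Words over a fixed alphabet are coded letter by letter. Trees are coded by a canonical listing of their minimal directed acyclic graph (DAG).

A *representation* consists of a polynomial-time decidable set $R$ of nonempty binary strings, called *names*, and a partial function $[\![c]\!]$ for each $c\in R$. We require that $[\![c]\!](u)$, or the fact that it is undefined, can be computed in time polynomial in $|c|+|u|$. We write $R_s$ for the set of names of length at most $s$, so that $|R_s|<2^{s+1}$.

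A *target* is a function $\tau=[\![c]\!]$. Its least name is $c_\tau$, and its size is $|\tau|=|c_\tau|$. We identify functions with their graphs. A *sample* of $\tau$ is a finite set $S\subseteq\tau$, of size $\|S\|=\sum_{(u,w)\in S}(|u|+|w|+1)$. A name $c$ *covers* $S$ if $S\subseteq[\![c]\!]$.

Two partial functions *conflict* at $u$ if both are defined at $u$ and their values differ. They are *compatible* if they conflict nowhere. We use the same words for names.

**Definition 1.** *A conflict test is a polynomial-time algorithm $\mathit{conf}(c,d)$ that returns an input at which $c$ and $d$ conflict, or reports correctly that they are compatible.*

By sorting the arguments we may assume $\mathit{conf}(c,d)=\mathit{conf}(d,c)$. We fix an increasing polynomial $\lambda$ such that the inputs returned for $c,d\in R_s$ have length at most $\lambda(s)$. For a target or sample $\tau$ we put
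$$\tau_{[s]}=\{(u,w)\in\tau : |u|\le\lambda(s)\}.$$

**Definition 2.** *A hypothesis is a finite set of pairwise compatible names; it denotes the union of their functions. A sample $S_\tau\subseteq\tau$ is characteristic for $\tau$ and a given learner if, on every sample $S$ with $S_\tau\subseteq S\subseteq\tau$, the learner returns a hypothesis that extends $\tau$.*

For functional transducers, a hypothesis is again a functional transducer, by disjoint union. If all names have the same domain, compatible names are equivalent, and Definition 2 is exact identification.

**Definition 3.** *The sparseness $\theta(\tau)$ is the least integer $\theta\ge1$ such that, for every $m\ge1$, the domain of $\tau$ contains at least $2^m$ inputs of length at most $\theta m^2$. It is infinite if there is no such integer.*

We use two results on pseudorandomness. The first follows from the explicit extractors of [15], taken with entropy $2m$ and error $1/4$.

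**Theorem 1 (Guruswami, Umans and Vadhan [15]).** *For $2\le 2m\le L$ there are maps $\mathit{Ext}_{L,m}:\{0,1\}^L\times\{0,1\}^{d}\to\{0,1\}^m$, with $d=O(\log L)$ and computable in time polynomial in $L$, with the following property. If $Z\subseteq\{0,1\}^L$ has at least $2^{2m}$ elements, then the image of $Z\times\{0,1\}^d$ contains more than half of $\{0,1\}^m$.*

A nondeterministic circuit has ordinary inputs and witness inputs. It accepts a string if it outputs 1 for some witness.

**Definition 4.** *A table is a sequence $(G_N)_{N\ge1}$, where $G_N$ is a nonempty list of polynomially many strings of length $N$, such that the following holds. For every nondeterministic circuit with $N$ ordinary inputs and at most $N$ gates, the fractions of accepted strings in $G_N$ and in $\{0,1\}^N$ differ by at most $1/10$.*

Tables exist. There are $2^{O(N^2)}$ such circuits, and by Hoeffding's inequality a list of $k$ random strings fails for a given circuit with probability at most $2e^{-k/50}$. With a suitable $k=O(N^2+\log(1/\varepsilon))$, the list $G_N$ fails with probability at most $\varepsilon2^{-N}$. Thus one random tape provides a table with probability at least $1-\varepsilon$. This event depends neither on the representation nor on the target.

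**Theorem 2 (Shaltiel and Umans [25]).** *Suppose that some language decidable in time $2^{O(n)}$ requires nondeterministic circuits of size $2^{\Omega(n)}$ for all large $n$. Then there is a table in which $G_N$ is computable in time polynomial in $N$.*

## 3 Transducers and Their Conflicts

We use one model for strings and trees, the nondeterministic multi bottom-up tree transducer, which we simply call a *tree transducer*. Fix ranked alphabets $\Sigma$ and $\Delta$. A tree transducer has finitely many states, and a finite set $Q_p$ of registers for each state $p$. It has finitely many rules of two kinds.

- A *transition* $\delta$ has the form $a(p_1,\dots,p_k)\to p$ with $a\in\Sigma$ of rank $k$. For each $q\in Q_p$ it carries a term over $\Delta$ and the variables $\langle q',i\rangle$, where $q'\in Q_{p_i}$.
- A *final output* is a pair $(p,\alpha)$, where $\alpha$ is a term over $\Delta$ and $Q_p$.

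A *run* of type $p$ is a tree $\rho=\delta(\rho_1,\dots,\rho_k)$ with $\delta$ as above and each $\rho_i$ a run of type $p_i$. Its input is obtained by replacing every transition by its letter. The value $q(\rho)$ of a register is its term in $\delta$, with $q'(\rho_i)$ substituted for $\langle q',i\rangle$. A final output $(p,\alpha)$ then produces the output $\alpha(\rho)$. The transducer is *functional* if every input has at most one output.

*Example 1.* A string transducer in the sense of [4] is a tree transducer on monadic trees. Each state has one register, which holds the output on the remaining suffix.

*Example 2.* Deterministic top-down tree transducers with look-ahead define the same functions as deterministic multi bottom-up tree transducers [9]. Look-ahead states become states, and top-down states become registers. We measure size in this form, in which the look-ahead determines the domain; compare the look-ahead uniform transducers of [8].

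Polynomial tests for functionality and equivalence are known for several such models [14,24,7]. We need small witnesses as well, so we include a proof. It follows the unification method of [24,18].

**Proposition 1.** *Functional tree transducers form a representation with a conflict test. So do functional string transducers.*

*Proof.* To evaluate a functional transducer on a DAG, compute the reachable states at each node. Choose one applicable transition for each reachable pair of a node and a state, and compute the register values as a shared DAG. This takes polynomial time.

Given two transducers, form their product. Its states are pairs of states, it has the registers of both, and its transitions are pairs of transitions with the same letter. Each pair of final outputs gives an equation $\alpha=\alpha'$ at a state of the product. We must find a run violating one of these equations, if there is one. Applied to two copies of one transducer, this also decides functionality, so the set of names is decidable in polynomial time.

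Remove the states that have no run, with their transitions. Fix a run $\rho_p$ for each remaining state $p$, all within a DAG with one node per state. An *obligation* at $p$ is a pair $(e,C)$. Here $e$ is an equation between terms over $\Delta$ and $Q_p$, and $C$ is a run with one hole of type $p$, such that $C[\rho]$ violates a final equation whenever $\rho$ violates $e$. We start with the final equations and the empty context.

Let $(e,C)$ be an obligation at $p$, and let $\delta$ be a transition $a(p_1,\dots,p_k)\to p$. Substituting the terms of $\delta$ in $e$ gives an equation $e^\delta$. Let $e^\delta_i$ be obtained from it by replacing each $\langle q',j\rangle$ with $j\ne i$ by $q'(\rho_{p_j})$. Together with the context $C[\delta(\rho_{p_1},\dots,\square,\dots,\rho_{p_k})]$, whose hole is at position $i$, this is a *derived* obligation at $p_i$.

We process an obligation $(e,C)$ at $p$ as follows.

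1. Test $e$ on $\rho_p$, and on $\delta(\rho_{p_1},\dots,\rho_{p_k})$ for every transition $\delta$ into $p$. If one of these runs $\rho$ violates $e$, return the input of $C[\rho]$.
2. If the most general unifier of the equations stored at $p$ unifies the two sides of $e$, discard $e$.
3. Otherwise store $e$ at $p$ and process all its derived obligations.

The equations stored at $p$ have the common solution given by $\rho_p$. Each new one binds a variable that their unifier left free, so at most $|Q_p|$ are stored. Each derivation step adds polynomially many nodes to the DAGs of the equation and the context. Since unification of DAGs is polynomial [23], so is the whole procedure.

Suppose that no violation is found. We show by induction that every run satisfies the equations stored at its type. It then satisfies the discarded ones too, and hence the final ones.

Let $\rho=\delta(\rho_1,\dots,\rho_k)$, and let $e$ be stored at its type. By step 1, $e^\delta$ holds on the base tuple $(\rho_{p_1},\dots,\rho_{p_k})$. By induction, it holds on the $i$-th variant of this tuple, in which only $\rho_{p_i}$ is replaced by $\rho_i$. Being solvable, $e^\delta$ is equivalent, after cancelling common symbols, to a set of equations of the form $\langle q,i\rangle=t$.

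Take one of these, and let $\langle q',j\rangle$ occur in $t$ with $j\ne i$. The base tuple and its $j$-th variant give the same value to $\langle q,i\rangle$, hence to $t$, and hence to $\langle q',j\rangle$. So $q'(\rho_j)=q'(\rho_{p_j})$. All variables of the equation therefore have the same values on $(\rho_1,\dots,\rho_k)$ as on the $i$-th variant, where the equation holds.

For strings, note that a monadic DAG is as large as the word it represents. □

A language has *polynomial growth* if its number of words of length at most $\ell$ is bounded by a polynomial in $\ell$.

**Lemma 1.** *If $\tau$ is defined by a string transducer with $n$ states and its domain does not have polynomial growth, then $\theta(\tau)=O(n)$.*

*Proof.* Trim the transducer. If, at each state, the input words of all loops commute, then the domain has polynomial growth [10]. So some state $p$ has two loops that do not commute.

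For each state $r$ in the strongly connected component of $p$, let $\alpha_r$ and $\beta_r$ be shortest words leading from $p$ to $r$ and from $r$ to $p$. In the free group, a loop $a_1\cdots a_k$ through $p=r_0,\dots,r_k=p$ equals
$$\prod_{i=1}^k(\alpha_{r_{i-1}}a_i\beta_{r_i})(\alpha_{r_i}\beta_{r_i})^{-1}.$$
The bracketed words are loops at $p$ of length less than $2n$. Hence two such short loops $y,z$ do not commute. For some words $x,x'$ of length less than $n$, the domain contains the $2^m$ words of $x\{yz,zy\}^mx'$. They have length at most $6nm$. □

Similarly, a tree domain has small sparseness if two small contexts can be iterated freely within it.

## 4 Building a Predictor

From now on we fix a representation with a conflict test, and a table. We first show that examples can carry names, although the learner does not know the domain. For $|u|<L$ let $\mathit{pad}_L(u)=u10^{L-|u|-1}$.

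**Lemma 2.** *There is a polynomial-time map from samples $S$ to sets $\mathit{Names}(S)\subseteq R_{\|S\|}$, monotone for inclusion, with the following property. For every target $\tau$ of finite sparseness and every name $c$, some sample $S\subseteq\tau$ of size polynomial in $|\tau|+\theta(\tau)+|c|$ satisfies $c\in\mathit{Names}(S)$.*

*Proof.* Let $\mathit{Names}(S)$ consist of all names of the form
$$\mathit{Ext}_{L,m}(\mathit{pad}_L(u),y)\oplus \mathit{Ext}_{L,m}(\mathit{pad}_L(u'),y'),$$
where $2\le2m\le L\le\|S\|$, the strings $u,u'$ are inputs of $S$ shorter than $L$, and $y,y'$ are arbitrary seeds. There are polynomially many choices.

Given $c$, put $m=|c|$ and $L=4\theta(\tau)m^2+1$. The domain has at least $2^{2m}$ inputs shorter than $L$. By Theorem 1, the image $I$ of their paddings contains more than half of $\{0,1\}^m$. So $I$ meets $c\oplus I$, which provides $u$ and $u'$. Take their two examples, and add $L$ examples with inputs of length at most $\theta(\tau)L^2$ to ensure $\|S\|\ge L$. □

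We say that such a sample *transmits* $c$. Added examples may transmit further names, but they cannot remove any. In particular, if the least element of a set of names has been transmitted, it stays the least transmitted element of that set, whatever is added. We use this to let the sample exhibit a representative committee of an exponentially large set.

Fix $s\ge1$. We read the first $(s+1)(s+2)$ bits of a string $g$ as a square matrix $A$ and a vector $b$ of dimension $s+1$ over $\mathbb F_2$. For $c\in R_s$ let
$$h_g(c)=A\cdot\mathit{pad}_{s+1}(c)+b.$$
For uniform $g$, these values are uniform and pairwise independent. For nonempty $V\subseteq R_s$, let $\min_gV$ be the name in $V$ with lexicographically least value of $h_g$, ties being broken by the order on names.

**Lemma 3.** *There is a polynomial $N(s)$ with the following property. Let $T$ be a set of at most $128(s+1)$ examples and $e$ a further example, all with inputs of length at most $\lambda(s)$. Let $V$ and $V'$ be the sets of names in $R_s$ that cover $T$ and $T\cup\{e\}$, respectively. If $V\neq\emptyset$ and $|V'|\ge\frac{127}{128}|V|$, then $\min_gV\in V'$ for more than half of the $g\in G_{N(s)}$.*

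*Proof.* We may assume $V'\ne V$, so that $|V|\ge128$. Choose $j$ with $8\le|V|2^{-j}<16$. Call a name $c$ *low* if $h_g(c)$ begins with $j$ zeros. If $\min_gV\notin V'$, then one of the following events occurs.

(a) The set $V\setminus V'$ contains a low name.

(b) The set $V$ contains no low name.

For uniform $g$, event (a) has probability at most $|V|2^{-j}/128<1/8$. The number of low names in $V$ has mean $\mu\ge8$ and, by pairwise independence, variance at most $\mu$. By Chebyshev's inequality, event (b) has probability at most $1/8$.

Event (a) and the complement of event (b) are recognized by nondeterministic circuits with input $g$, which guess a name and evaluate it on $T$ and $e$. All outputs in $T\cup\{e\}$ have length polynomial in $s$, because $V'\neq\emptyset$. So the circuits have size bounded by a fixed polynomial $N(s)\ge(s+1)(s+2)$. By Definition 4, the fraction of $g\in G_{N(s)}$ for which (a) or (b) occurs is at most $2(1/8+1/10)<1/2$. □

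The *majority* of a list of names is the partial function that maps $u$ to $w$ if more than half of the entries of the list do so. Algorithm VOTE in Fig. 1 receives a set $K\subseteq R_s$ and a sample $E$. It forms a committee, and corrects it with one example at a time.

```
fun VOTE(s, K, E)
1: T := ∅
2: repeat
3:    V := { c ∈ K | c covers T }
4:    if V = ∅ then return the empty function
5:    H := majority of the list (min_g V) for g ∈ G_N(s)
6:    if E ⊆ H then return H
7:    add to T the example of E \ H with the least input
```
**Fig. 1.** Construction of a predictor.

Every member of the committee covers $T$, so $T\subseteq H$. Hence line 7 always adds a new example, and there are at most $|E|+1$ rounds. The next lemma shows that polynomially many names and examples fix the result.

**Lemma 4.** *For every target $\tau$ and every $s$, there are sets $K_s\subseteq R_s$ and $E_s\subseteq\tau_{[s]}$, of cardinality polynomial in $s$, and a partial function $H_s$, such that:*

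1. *$\mathrm{VOTE}(s,K,E)=H_s$ whenever $K_s\subseteq K\subseteq R_s$ and $E_s\subseteq E\subseteq\tau_{[s]}$;*
2. *if $s\ge|\tau|$, then $\tau_{[s]}\subseteq H_s$.*

*Proof.* Consider the *ideal run* $\mathrm{VOTE}(s,R_s,\tau_{[s]})$. Let $H_s$ be its result, $K_s$ the set of all members of its committees, and $E_s$ the final value of $T$.

When the ideal run adds an example, at most half of the committee covers that example. By Lemma 3, each of the first $128(s+1)$ additions therefore multiplies $|V|$ by less than $127/128$. Since $(127/128)^{128}<1/2$ and $|R_s|<2^{s+1}$, that many additions would leave $V$ empty. This bounds $|E_s|$ and $|K_s|$. If $s\ge|\tau|$, then $c_\tau$ stays in $V$, so the run ends in line 6. This proves (2).

For (1), we show by induction that the run on $K$ and $E$ has the same $T$ in each round as the ideal run. Its set $V$ is the intersection of the ideal one with $K$. If the ideal set is empty, both runs stop in line 4. Otherwise $K$ contains all the minima of the ideal set, so both runs form the same committee and the same $H$. If $\tau_{[s]}\subseteq H$, both return $H$. If not, the least example of $\tau_{[s]}\setminus H$ belongs to $E$, and both add it. □

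## 5 The Learning Algorithm

The predictor $H_s$ is not yet a hypothesis. It may be wrong on long inputs, and it is meaningless outside the domain. Moreover, the learner does not know whether $s\ge|\tau|$. We use it only to arbitrate between names.

Say that $d$ *refutes* $c$ with respect to $H$ if $\mathit{conf}(c,d)$ returns an input $u$ and $(u,[\![c]\!](u))\notin H$. Of two conflicting names, at least one refutes the other, whatever the partial function $H$ is.

```
fun LEARN(S)
1: F := ∅
2: for s := 1 to ‖S‖ do
3:    K := Names(S) ∩ R_s
4:    H := VOTE(s, K, S_[s])
5:    for each c ∈ K of length s, in increasing order, do
6:       if   c covers S
7:       and  no d ∈ K refutes c with respect to H
8:       and  c is compatible with every name in F
9:       then add c to F
10: return F
```
**Fig. 2.** The learning algorithm.

Algorithm LEARN in Fig. 2 runs in time polynomial in $\|S\|$, given the table. By line 8 it always returns a hypothesis. It does not stop at the first accepted name, because that name may be undefined on part of the domain of the target, and no small sample need reveal this. Instead it collects names in increasing order. Once $c_\tau$ has been accepted, line 8 makes all later names harmless.

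## 6 Characteristic Samples

It remains to keep out of $F$ every name that precedes $c_\tau$ and conflicts with $\tau$. Examples alone cannot do this in general.

*Example 3.* Let $\tau$ be total, and suppose that for every $u$ of length $\ell$ some name preceding $c_\tau$ differs from $\tau$ only at $u$. It takes $2^\ell$ examples to contradict all these names. On the other hand, any two of them conflict with each other.

This alternative is general: wrong names that are hard to contradict must conflict with one another. They can then be made to refute one another, even with respect to an unreliable predictor. The counting step is the usual one for dominating sets in tournaments, as in [16].

**Lemma 5.** *Let $\tau$ be a target of size $n$, let $s\le n$, and let $H$ be any partial function. There are sets $X_s\subseteq\tau_{[n]}$ and $D_s\subseteq R_s$ with $|X_s|+|D_s|\le2(s+1)$ such that every name in $R_s$ that conflicts with $\tau$ either does not cover $X_s$, or is refuted with respect to $H$ by a name in $D_s$.*

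*Proof.* Start with $X_s=D_s=\emptyset$. Let $B$ be the set of names in $R_s$ that conflict with $\tau$, cover $X_s$, and are not refuted by any name in $D_s$. Suppose $B\ne\emptyset$. For $c\in B$ let $u_c=\mathit{conf}(c,c_\tau)$ and $e_c=(u_c,\tau(u_c))$. This example belongs to $\tau_{[n]}$.

If, for some $c\in B$, at least a third of the names in $B$ do not cover $e_c$, add $e_c$ to $X_s$.

Otherwise each $e_c$ is covered by more than $2|B|/3$ names of $B$, and all of these conflict with $c$ at $u_c$. So $B$ contains more than $|B|^2/3$ unordered pairs of conflicting names. In each pair, one name refutes the other. Hence some $d\in B$ refutes more than $|B|/3$ names of $B$. Add $d$ to $D_s$.

In both cases $B$ loses at least a third of its elements. Since $(2/3)^2<1/2$, it is empty after $2(s+1)$ steps. □

We can now prove the main result.

**Theorem 3.** *For every representation with a conflict test and every table, LEARN runs in polynomial time, and every target $\tau$ of finite sparseness has a characteristic sample of size polynomial in $|\tau|+\theta(\tau)$. On every sample of $\tau$ that contains it, the hypothesis returned contains $c_\tau$.*

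*Proof.* Let $n=|\tau|$. For each $s\le n$, take $K_s$, $E_s$ and $H_s$ from Lemma 4. Take $X_s$ and $D_s$ from Lemma 5, applied to $H_s$. Let $S_\tau$ be the union of the following samples:

- $E_s$ and $X_s$, for all $s\le n$;
- a sample transmitting $c$, for each $c\in\{c_\tau\}\cup\bigcup_{s\le n}(K_s\cup D_s)$.

The first kind contributes polynomially many examples, with inputs of length at most $\lambda(n)$ and hence outputs of length polynomial in $n$. The second kind transmits polynomially many names of length at most $n$. By Lemma 2, $\|S_\tau\|$ is polynomial in $n+\theta(\tau)$.

Let $S_\tau\subseteq S\subseteq\tau$. Since $S$ transmits $c_\tau$, we have $\|S\|\ge n$. In each round $s\le n$, line 4 computes $H_s$, by Lemma 4. By Lemma 5, lines 6 and 7 then reject every name of length $s$ that conflicts with $\tau$. So when $c_\tau$ is examined in round $n$, all names in $F$ are compatible with it.

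The name $c_\tau$ covers $S$. If $d\in R_n$ and $\mathit{conf}(c_\tau,d)$ returns $u$, then $u$ lies in the domain of $\tau$ and $|u|\le\lambda(n)$. Thus $(u,\tau(u))\in\tau_{[n]}\subseteq H_n$, and $d$ does not refute $c_\tau$. Hence $c_\tau$ enters $F$, and the hypothesis extends $\tau$. □

The characteristic sample depends on the table. The added examples are arbitrary, and may be chosen with full knowledge of the table.

Convergence in the limit follows as usual. On an enumeration of $\tau$, call LEARN only when the current hypothesis misses an example seen so far. After the characteristic sample has appeared, the hypothesis changes at most once, and the final hypothesis extends $\tau$.

Proposition 1 and Lemma 1 give the announced results on transducers.

**Corollary 1.** *Given a table, rational functions whose domain does not have polynomial growth are learnable, up to extension, from positive examples alone. The learner runs in polynomial time and returns a functional string transducer, and the data are polynomial in the size of a smallest functional transducer for the target. The same holds for functional tree transducers, and in particular for deterministic top-down tree transducers with look-ahead, with data polynomial in $|\tau|+\theta(\tau)$.*

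If all names have the same domain, then every name in $F$ defines $\tau$, and the least one is $c_\tau$.

**Corollary 2.** *Suppose that all names have the same domain, of finite sparseness, and that equivalence can be tested in polynomial time with a counterexample in the negative case. Given a table, the least name of the target can be identified from polynomial time and data.*

This holds even where computing a smallest name from a given one is NP-hard. It also applies to classes of languages learned from positive and negative examples, by taking characteristic functions.

## 7 The Role of the Assumptions

We first remove the table for *unambiguous* string transducers, which have at most one accepting run on each input. They include the transducers with look-ahead of [4], in normal form or not. Indeed, guessing the look-ahead states gives an unambiguous transducer whose states are pairs of a state and a look-ahead state.

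We use the algorithm of Beimel et al. [2]. It deterministically learns any function $\Sigma^*\to\mathbb Q$ computed by a weighted automaton of dimension $r$, from value queries and equivalence queries. Its hypotheses are weighted automata of dimension $O(r)$. The number and length of its queries are polynomial in $r$ and the length of the longest counterexample. Its running time is polynomial in these and in the bit length of the values received.

For an output $w$, let $\mathit{num}(w)$ be the positive integer with binary notation $1w$.

**Theorem 4.** *There is a deterministic polynomial-time learner, using no table, with the following property. Every function $\tau$ defined by an unambiguous string transducer $M$ has a sample $S_\tau$ of size polynomial in the size of $M$ such that, on every sample $S$ with $S_\tau\subseteq S\subseteq\tau$:*

1. *the learner computes a weighted automaton $h$ with $h(u)=\mathit{num}(\tau(u))$ on the whole domain of $\tau$;*
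2. *if the domain does not have polynomial growth, it also computes a functional string transducer that extends $\tau$.*

*Proof.* For a partial function $\sigma$, let $f_\sigma(u)=\mathit{num}(\sigma(u))$ on the domain of $\sigma$, and $f_\sigma(u)=0$ elsewhere. Appending a fixed word to $w$ changes $\mathit{num}(w)$ by an affine map. So if $M$ has $n$ states, unambiguity gives a weighted automaton of dimension $2n$ for $f_\tau$.

Define the *run on $\sigma$* of the algorithm of [2] as follows. Value queries are answered by $f_\sigma$. An equivalence query $h$ is answered by the least $u$ *in the domain of $\sigma$* with $h(u)\ne f_\sigma(u)$. If there is no such $u$, the run stops with result $h$.

The learner performs the run on $S$. This takes polynomial time, because the prefix tree of $S$ gives a weighted automaton of dimension at most $\|S\|+1$ for $f_S$.

Consider the run on $\tau$. Its possible counterexamples to $h$ are the words on which the pointwise product $(h-f_\tau)f_\tau$ is nonzero. This product has a weighted automaton of dimension $O(n^2)$. If it is nonzero, it is therefore nonzero on a word of length $O(n^2)$. So the run on $\tau$ has polynomial length, and its result satisfies (1).

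Put into $S_\tau$ every example of $\tau$ whose input is queried or returned as a counterexample in this run. As in [13], the run on $S$ then coincides with the run on $\tau$, by induction. Indeed, a queried word in the domain of $\tau$ occurs in $S$ with its true value. A queried word outside the domain cannot occur in $S$, so it receives the correct answer 0. The least counterexample in $\tau$, if there is one, belongs to $S$ and is the least one there. This proves (1).

For (2), add to $S_\tau$ a sample transmitting $M$, which is small by Lemmas 1 and 2. Let $H=\{(u,w): h(u)=\mathit{num}(w)\}$. The learner returns the union of those functional transducers in $\mathit{Names}(S)$ that are not refuted with respect to $H$ by any member of $\mathit{Names}(S)$. They are pairwise compatible. Since $\tau\subseteq H$, they include $M$. □

The other two assumptions of Theorem 3 cannot simply be dropped. Part (1) below is the argument of [6]. It shows that some representations of rational functions do lead to negative results.

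**Proposition 2.**

1. *Represent functions $\Sigma^*\to\{0,1\}$ by deterministic two-way automata. Then no learner has characteristic samples of polynomial size.*
2. *There is a representation of constant functions with domain $a^*$ that has a conflict test, but is not learnable from polynomial time and data, even with a table, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

*Proof.* (1) Let $\tau_k(u)=1$ if and only if $|u|$ is a positive multiple of each of $1,\dots,k$. A two-way automaton checks this with $O(k^2)$ states. The function $\tau_k$ agrees with the constant 0 on all words shorter than $\mathrm{lcm}(1,\dots,k)$, which grows exponentially. For large $k$, the union of polynomial characteristic samples for the two functions would be a sample of both. No hypothesis extends both.

(2) A name is a pair of a Boolean formula $\varphi$ and a satisfying assignment. It denotes the function that maps every $a^i$ to $\varphi$. Two names conflict exactly when their formulas differ. Suppose that a learner with polynomial time and data exists. For a suitable polynomial $q$ and every satisfiable $\varphi$, the sample $\{(a^i,\varphi): i\le q(|\varphi|)\}$ contains a characteristic sample. On this sample the learner produces a satisfying assignment of $\varphi$. The part of the table that it reads is polynomial advice. □

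With domain $\{a,b\}^*$ instead of $a^*$, the names in part (2) are learnable by Corollary 2. Yet no polynomial-time algorithm finds them from value and equivalence queries unless $\mathrm P=\mathrm{NP}$, since these queries can be answered from $\varphi$ alone. So Theorem 3 cannot be obtained by simulating query learners.

**Conclusion and Future Work.** On domains that are not too sparse, a polynomial conflict test suffices for learning partial functions from positive examples, with no normal form and no description of the domain. Three questions remain open. We do not know whether the table can be removed from Theorem 3 without a hardness assumption. We do not know whether Corollary 1 extends to domains of polynomial growth. Finally, our samples carry encoded names, and we give no efficient way to construct them. It would be useful to know which of these classes remain learnable when characteristic samples must be computable in polynomial time.

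## References

1. J. Bārzdiņš and R. Freivalds. On the prediction of general recursive functions. *Soviet Math. Doklady*, 13, 1972.
2. A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz, and S. Varricchio. Learning functions represented as multiplicity automata. *J. ACM*, 47(3), 2000.
3. L. Blum and M. Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 28, 1975.
4. A. Boiret, A. Lemay, and J. Niehren. Learning rational functions. *DLT*, 2012.
5. N. H. Bshouty, R. Cleve, R. Gavaldà, S. Kannan, and C. Tamon. Oracles and queries that are sufficient for exact learning. *JCSS*, 52(3), 1996.
6. C. de la Higuera. Characteristic sets for polynomial grammatical inference. *Machine Learning*, 27, 1997.
7. J. Engelfriet, S. Maneth, and H. Seidl. Deciding equivalence of top-down XML transformations in polynomial time. *JCSS*, 75(5), 2009.
8. J. Engelfriet, S. Maneth, and H. Seidl. Look-ahead removal for total deterministic top-down tree transducers. *TCS*, 616, 2016.
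9. Z. Fülöp, A. Kühnemann, and H. Vogler. A bottom-up characterization of deterministic top-down tree transducers with regular look-ahead. *IPL*, 91(2), 2004.
10. P. Gawrychowski, D. Krieger, N. Rampersad, and J. Shallit. Finding the growth rate of a regular or context-free language in polynomial time. *IJFCS*, 21(4), 2010.
11. E. M. Gold. Language identification in the limit. *Information and Control*, 10, 1967.
12. E. M. Gold. Complexity of automaton identification from given data. *Information and Control*, 37, 1978.
13. S. A. Goldman and H. D. Mathias. Teaching a smarter learner. *JCSS*, 52(2), 1996.
14. E. M. Gurari and O. H. Ibarra. A note on finite-valued and finitely ambiguous transducers. *Math. Systems Theory*, 16, 1983.
15. V. Guruswami, C. Umans, and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *J. ACM*, 56(4), 2009.
16. K. Ko. On self-reducibility and weak P-selectivity. *JCSS*, 26(2), 1983.
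17. A. Lemay, S. Maneth, and J. Niehren. A learning algorithm for top-down XML transformations. *PODS*, 2010.
18. S. Maneth, R. Palenta, and H. Seidl. Deciding equivalence of separated non-nested attribute systems in polynomial time. *FoSSaCS*, 2019.
19. J. Oncina, P. García, and E. Vidal. Learning subsequential transducers for pattern recognition interpretation tasks. *IEEE Trans. PAMI*, 15, 1993.
20. J. Oncina and M. A. Varó. Using domain information during the learning of a subsequential transducer. *ICGI*, 1996.
21. H. Papazov and N. Flammarion. Learning algorithms in the limit. arXiv:2506.15543, 2025.
22. R. Parekh and V. Honavar. On the relationship between models for learning in helpful environments. *ICGI*, 2000.
23. M. S. Paterson and M. N. Wegman. Linear unification. *JCSS*, 16(2), 1978.
24. H. Seidl. Single-valuedness of tree transducers is decidable in polynomial time. *TCS*, 106, 1992.
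25. R. Shaltiel and C. Umans. Simple extractors for all min-entropies and a new pseudorandom generator. *J. ACM*, 52(2), 2005.
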